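# On the Compatibility of Stability and Minimax Optimality in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical confidence intervals remain valid for bandit data when the algorithm is *stable* in the sense of Lai and Wei, meaning that its pull counts are asymptotically deterministic. Praharaj and Khamaru (2025) showed that MOSS and its minimax optimal relatives are unstable. They asked whether another algorithm, or another reward model, could reconcile the two properties. For the sub-Gaussian model the answer is now known to be negative. We show that it is positive in other models, and we locate the boundary in two large families.

Under a convex, superlinear moment constraint on the noise, a stable minimax optimal algorithm exists if and only if the constraint allows infinite variance. An optimism-based rule then has both properties. For known log-concave noise satisfying a growth condition, such an algorithm exists if and only if the noise is bounded and the confidence interval given by the sample extremes shrinks at the optimal rate. For Beta$(\alpha,\beta)$ noise with $\alpha,\beta>1$, this means $\alpha=\beta<2$. In the compatible log-concave models, an elimination algorithm has both properties for any number of arms, whereas an index rule can have both only when there are two arms.

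## 1 Introduction

Adaptive experiments in medicine and on online platforms usually have two goals. They should assign good treatments while they run, and they should leave behind data from which treatment effects can be estimated. This paper asks when optimal performance on the first goal is consistent with the standard sufficient condition for the second.

We consider a bandit with $K\ge2$ arms and horizon $T$. A *model* $\mathcal P$ is a set of reward laws with means in $[0,1]$, and an *instance* $\nu$ assigns a law in $\mathcal P$ to each arm. Rewards form a table of independent entries, and the $n$-th pull of arm $a$ reveals $X_{a,n}$. Write $\mu_a$ for the mean of arm $a$, $\Delta_a=\max_c\mu_c-\mu_a$ for its gap, and $n_{a,T}$ for its number of pulls. The regret, worst-case regret and minimax regret are

$$
\mathrm{Reg}_\nu(T)=\sum_a\Delta_a\,\mathbb E\,n_{a,T},\qquad \mathrm{Reg}(T)=\sup_\nu\mathrm{Reg}_\nu(T),\qquad \mathrm{Reg}^\star(T)=\inf\mathrm{Reg}(T).
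$$

The infimum is over all algorithms, which may be randomized and may know $\mathcal P$ and $T$. An algorithm is *minimax optimal* if $\mathrm{Reg}(T)=O(\mathrm{Reg}^\star(T))$. Unless stated otherwise, $K$ is fixed, $T\to\infty$, and the constants in $O$, $\lesssim$ and $\asymp$ may depend on $K$ and $\mathcal P$.

Inference after the experiment rests on the following condition of Lai and Wei (1982).

**Definition 1.** An algorithm is *stable at an instance* if there are non-random numbers $n^\star_{a,T}\to\infty$ such that $n_{a,T}/n^\star_{a,T}\to1$ in probability for every arm $a$. It is *stable* if this holds at every instance of the model. A model is *compatible* if some algorithm is both stable and minimax optimal for it.

Praharaj and Khamaru (2025) showed that MOSS (Audibert and Bubeck, 2009) and eight related algorithms are unstable when the arms are identical and sub-Gaussian. They asked whether any optimism-based algorithm is both stable and minimax optimal, and whether other model assumptions would help. Our aim is to determine how far their instability phenomenon extends.

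### 1.1 Related Work

Stability of UCB was established by Kalvit and Zeevi (2021), Khamaru and Zhang (2024) and Han et al. (2024). The mechanism, which we reuse, is that a bonus dominating the estimation error equalizes the counts of tied arms. Cowan and Katehakis (2015) had described this effect informally.

The closest results are impossibility theorems. Chen and Lu (2026) proved that every algorithm with $O(\sqrt T)$ regret over the sub-Gaussian model is unstable at two identical Gaussian arms. They also bounded the product of worst-case regret and worst-case standard deviation of the counts below by order $T^{3/2}$. Wang et al. (2026) gave a finite-time version of this bound and matched it up to a factor $\log K$. Halder et al. (2026) likewise showed that $O(\sqrt T)$ regret precludes stability. These works concern models with minimax regret of order $\sqrt T$. To our knowledge, no compatible model with sublinear minimax regret had been identified.

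For noise with a bounded $p$-th moment, $1<p\le2$, the minimax regret has order $K^{1-1/p}T^{1/p}$. Bubeck et al. (2013) proved the lower bound and introduced median-of-means indices. Wei and Srivastava (2020) attained the rate with a robust version of MOSS. Neither paper studies stability. Gore and Kalyanakrishnan (2026) study limitations of indices that use only an arm's own data, with regret as the criterion.

### 1.2 Contributions

Theorems 1 and 2 give necessary and sufficient conditions for compatibility, for nonparametric noise classes and for log-concave location models respectively. Their negative parts apply to all algorithms and to regret rates both above and below $\sqrt T$. Theorem 3 shows that index rules face an additional obstruction, which begins at three arms. Table 1 lists some consequences.

**Table 1.** Can an algorithm be both stable and minimax optimal? Here $1<p<2$.

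| Noise | $\mathrm{Reg}^\star(T)$ | Some algorithm | Some index rule |
|---|---|---|---|
| Sub-Gaussian (Chen and Lu, 2026) | $\sqrt T$ | No | No |
| Moment constraint allowing infinite variance | $\gg\sqrt T$ | Yes | Yes |
| Bounded $p$-th moment | $T^{1/p}$ | Yes | Yes |
| Tail constraint of order $x^{-p}$ | $T^{1/p}$ | No | No |
| Beta$(p,p)$ | $T^{1-1/p}$ | Yes | Exactly when $K=2$ |
| Beta$(p,\beta)$, $\beta>p$ | $T^{1-1/p}$ | No | No |

Section 2 introduces the models and algorithms, and Section 3 explains the role of stability. The results are stated in Section 4 and proved in Section 5, with supporting arguments in the appendices.

## 2 Reward Models and Algorithms

**Noise classes.** Let $\mathcal N$ be a set of mean-zero laws. The associated model consists of the laws of $\mu+\epsilon$ with $\mu\in[0,1]$ and $\epsilon\in\mathcal N$. Let $S_n$ be a sum of $n$ independent copies of $\epsilon$, and set

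$$M(n)=\sup_{\epsilon\in\mathcal N}\mathbb E|S_n|.$$

**Location models.** Let $f$ be a known log-concave density with mean zero, taken upper semicontinuous. Write $F$ for its distribution function and $x_-<x_+$ for the endpoints of its support, which may be infinite. The model consists of the densities $f(\cdot-\mu)$ with $\mu\in[0,1]$. Define the affinity $\rho$ and the rate $r(t)>0$ by

$$\rho(\delta)=\int\sqrt{f(x)f(x-\delta)}\,dx,\qquad \rho(r(t))=e^{-1/t}.$$

Thus $r(n)$ is the order of the smallest shift that $n$ observations can detect.

**Index rules.** An *index rule* assigns to an arm with rewards $X_1,\dots,X_n$ a value $u_T(X_1,\dots,X_n)\in\mathbb R\cup\{\infty\}$, using the same function for all arms. It pulls the arm with the largest value. Ties go to the arm with fewer pulls, and then to the arm with the larger $\xi_a$, where the $\xi_a$ are independent uniform variables drawn at the start. The indices of MOSS, KL-MOSS and KL-UCB++ have this form. Those of Anytime-MOSS, OC-UCB and ADA-UCB do not, since they use the current round or other arms' counts.

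Our first algorithm is an optimism-based index rule. Like MOSS, it measures each count against $T/K$.

> **Algorithm 1 (median-of-blocks UCB).**
>
> *Input:* estimators $\hat\theta_n$ of a mean, error bounds $\bar e(n)>0$, and $\gamma\in(0,1/2]$.
>
> Let $N=\lceil T/K\rceil$, $q=\lfloor2/\gamma\rfloor+1$, $k=2q-1$, and
> $$B(n)=\bar e(N)\max\{(N/n)^{1-\gamma/2},(N/n)^{\gamma/2}\}.$$
>
> 1. An arm with $n<k$ pulls has index $\infty$.
> 2. For $n\ge k$, let $s(n)$ be the largest $s\in\{1,2,4,\dots\}$ with $ks\le n$. Split the first $ks(n)$ rewards into $k$ equal blocks, and let $\tilde\mu(n)$ be the median of the $k$ block estimates.
> 3. The index is $\tilde\mu(n)+B(n)$.

Our second algorithm is for location models with bounded noise. There the interval

$$I_a(n)=\Big[\max_{i\le n}X_{a,i}-x_+,\ \min_{i\le n}X_{a,i}-x_-\Big]$$

contains $\mu_a$ in its interior almost surely. Its length $L_a(n)$ is nonincreasing in $n$. We use these intervals in successive elimination (Even-Dar et al., 2006).

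> **Algorithm 2 (elimination by sample extremes).**
>
> Let $m=\lceil Tr(T)\rceil$, and start with all arms active. For $n=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Pull every active arm once.
> 2. If $n\ge m$, remove every active arm whose interval lies strictly below that of another active arm.

## 3 Inference via Stability

Suppose an algorithm is stable at an instance where arm $a$ has variance $\sigma_a^2\in(0,\infty)$. By the central limit theorem for random sample sizes (Anscombe, 1952), its sample mean satisfies

$$\sqrt{n_{a,T}}\,(\hat\mu_{a,T}-\mu_a)/\sigma_a\xrightarrow{d}N(0,1).$$

The sample variance is consistent, so Wald intervals are asymptotically valid. This requires no variance bound over the whole model.

### Why Can Stability Cost Regret?

At any instance where an algorithm is stable, some arm rarely receives most of the pulls. This is expensive on nearby instances where that arm is best.

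**Lemma 1.** *Fix an algorithm and an instance $\nu_0$, with law $\mathbb P_0$. Let $a=a_T$ minimize the probability of $\mathcal E_T=\{n_{a,T}>3T/4\}$. Then $\mathbb P_0(\mathcal E_T)\le1/2$, and stability at $\nu_0$ implies $\mathbb P_0(\mathcal E_T)\to0$. On any instance $\nu$ where the mean of arm $a$ exceeds all others by $\delta$,*

$$\mathrm{Reg}_\nu(T)\ge\frac{\delta T}{4}\big(1-\mathbb P_\nu(\mathcal E_T)\big).\tag{1}$$

*Proof.* The events for different arms are disjoint. Under stability, $\sum_c n^\star_{c,T}/T\to1$, so the smallest $n^\star_{c,T}$ is at most $(1/2+o(1))T$. Finally, outside $\mathcal E_T$ the other arms receive at least $T/4$ pulls. ∎

Hence a stable algorithm with small regret must produce an event that is negligible at a tie but likely at small gaps. Whether this can be done depends on the model.

## 4 Compatibility of Stability and Minimax Optimality

### 4.1 Noise classes

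**Assumption A.**

- **(A1)** $\mathcal N$ is uniformly integrable, contains a nonzero noise, and satisfies $M(1)\le1$.
- **(A2)** If $\epsilon\in\mathcal N$ and $\mathbb E\phi(\epsilon')\le\mathbb E\phi(\epsilon)$ for every convex $\phi$, then $\epsilon'\in\mathcal N$.
- **(A3)** $\inf_{h\in\mathbb N}\limsup_n M(hn)/(hM(n))=0$.

Condition (A2) says that making the noise less variable keeps it in the class. It holds for classes defined by bounds on absolute moments or moment generating functions. Condition (A3) holds, for example, when $M(n)\asymp n^c$ with $c<1$.

> **Theorem 1.** *Under (A1) and (A2), $\mathrm{Reg}^\star(T)\asymp M(T)$. Consider the condition*
> $$\mathbb E|S_n|=o(M(n))\quad\text{for every fixed }\epsilon\in\mathcal N.\tag{2}$$
> *(a) If (2) holds, Algorithm 1 with sample means, $\bar e(n)=M(n)/n$ and $\gamma=1/2$ is stable and minimax optimal.*
>
> *(b) If (A3) holds and some $\epsilon$ violates (2), every minimax optimal algorithm is unstable at the instance where all arms have the law of $\epsilon/2$.*

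Condition (2) says that no single noise law keeps attaining the worst-case error rate. A bonus sized for the worst case then dominates the error at each fixed instance. This is related to superefficiency at every parameter value in nonparametric estimation (Brown et al., 1997). In the sub-Gaussian class every nonzero noise violates (2), which recovers the known negative answer.

For moment constraints the criterion is explicit, and (A3) need not be assumed.

**Corollary 1.** *Let $\psi:\mathbb R\to[0,\infty)$ be even and convex, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(x)/x\to\infty$. For $\mathcal N=\{\epsilon:\mathbb E\epsilon=0,\ \mathbb E\psi(\epsilon)\le1\}$, the following are equivalent:*

1. *The model is compatible.*
2. *Algorithm 1, tuned as in Theorem 1, is stable and minimax optimal.*
3. *$\mathcal N$ contains a law of infinite variance.*
4. *$\liminf_{x\to\infty}\psi(x)/x^2=0$.*

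*For $\psi(x)=|x|^p$ with $1<p<2$, Algorithm 1 can be tuned to be stable with regret at most $C_pK^{1-1/p}T^{1/p}$ for all $T\ge K$, where $C_p$ depends only on $p$.*

Compatibility is not determined by the minimax rate. The next class has the same rate as the $p$-th moment class.

**Corollary 2.** *Let $1<p<2$, and let $\mathcal N$ consist of the mean-zero laws with $\mathbb E(|\epsilon|-x)_+\le(1+x)^{1-p}$ for all $x\ge0$. Then $\mathrm{Reg}^\star(T)\asymp T^{1/p}$, and the model is not compatible.*

### 4.2 Location models

**Assumption B.** There are $\gamma\in(0,1/2]$ and $C<\infty$ such that $r(n)\le C(T/n)^{1-\gamma}r(T)$ for all $1\le n\le T$.

This asks that $Tr(T)$ grow polynomially across scales. It excludes densities with a jump, for which $r(n)\asymp1/n$. For $t>1$, define

$$w(t)=\big[F^{-1}(1/t)-x_-\big]+\big[x_+-F^{-1}(1-1/t)\big].$$

This quantity describes the length of the interval $I_a$ after about $t$ pulls. It is infinite when the noise is unbounded.

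> **Theorem 2.** *Under Assumption B, $\mathrm{Reg}^\star(T)\asymp Tr(T)$, and the location model is compatible if and only if*
> $$w(t)=O(r(t))\quad\text{as }t\to\infty.\tag{3}$$
> *If (3) holds, Algorithm 2 is stable and minimax optimal. Otherwise, every minimax optimal algorithm is unstable at the instance where all means equal $1/2$.*

Both ends of the support matter. Observations beyond the right end reveal that a tied arm has moved up, and observations beyond the left end reveal that its competitors have moved down. A stable algorithm must react to both changes.

**Corollary 3.** *For centered Beta$(\alpha,\beta)$ noise with $\alpha,\beta>1$, the location model is compatible if and only if $\alpha=\beta<2$.*

The semicircle law, $\alpha=\beta=3/2$, is an example. Its rewards are bounded, Algorithm 2 attains the minimax rate $T^{1/3}$, and Wald intervals are asymptotically valid for every arm of every instance.

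### 4.3 Index rules

In the noise classes satisfying Assumption A, an index rule succeeds whenever any algorithm does. Location models behave differently.

> **Theorem 3.** *Consider a location model satisfying Assumption B.*
>
> *(a) If $K\ge3$, no minimax optimal index rule is stable.*
>
> *(b) If $K=2$ and (3) holds, some index rule is stable and minimax optimal.*

Part (a) assumes nothing about the form of the index. Together with Theorem 2, it gives models where all minimax optimal index rules are unstable although another minimax optimal algorithm is stable.

## 5 Proofs of the Theorems

We first record the guarantees of Algorithm 1. Lemmas 2–5 are proved in Appendix A.

**Lemma 2.** *For $P\in\mathcal P$, let $e_P(n)$ be the mean absolute error of $\hat\theta_n$. Suppose that $e_P(n)\le\bar e(n)$ for all $P$ and $n$, that $\bar e(n)\to0$, and that*

$$\bar e(n)\le C_1\bar e(N)\max\{(N/n)^{1-\gamma},(N/n)^\gamma\}\quad\text{for all }T\ge K,\ 1\le n\le T.\tag{4}$$

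*Then Algorithm 1 has $\mathrm{Reg}(T)\le C_2(K+T\bar e(N))$, where $C_2$ depends only on $\gamma$ and $C_1$. If also $e_P(n)=o(\bar e(n))$ for every $P\in\mathcal P$, it is stable.*

### 5.1 Proof of Theorem 1

We need a growth estimate for $M$ and a supply of nearby instances.

**Lemma 3.** *Under (A1), $M(n)$ is nondecreasing, $M(n)/n$ is nonincreasing with limit zero, and $M(n)\le4\sqrt{n/n'}\,M(n')$ whenever $n\le n'$.*

**Lemma 4.** *Assume (A1) and (A2). Let $\epsilon\in\mathcal N$ be nonzero, and let $P$ be the law of $\epsilon/2$. Then $P$ is in the model. For every $n$, the model also contains a law $Q_n\ll P$ with mean at least $\mathbb E|S_n|/(24n)$ and*

$$\mathbb E_P(dQ_n/dP)^2\le1+\frac1{16n}.$$

**Upper bound and part (a).** By Lemma 3, condition (4) holds with $\gamma=1/2$ and $C_1=4\sqrt K$. Lemma 2 gives regret $O(M(T))$, and it gives stability under (2). Part (a) will follow from the matching lower bound.

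**Lower bound.** Fix an algorithm and a nonzero $\epsilon\in\mathcal N$. Let every arm of $\nu_0$ have law $P$, and take $a$ and $\mathcal E_T$ from Lemma 1. Form $\nu$ by giving arm $a$ the law $Q_n$. The likelihood ratio $Z$ between the two reward tables satisfies $\mathbb E_0Z^2\le e^{T/(16n)}$.

For $n=T$, the total variation distance is at most $\frac12(e^{1/16}-1)^{1/2}<1/4$. Thus $\mathbb P_\nu(\mathcal E_T)\le3/4$, and (1) gives $\mathrm{Reg}(T)\ge\mathbb E|S_T|/384$. Taking the supremum over $\epsilon$ gives $\mathrm{Reg}^\star(T)\ge M(T)/384$.

**Part (b).** Suppose the algorithm is stable at $\nu_0$ and $\mathrm{Reg}(T)\le CM(T)$. Fix an integer $h$ and take $T=hn$. By Cauchy–Schwarz,

$$\mathbb P_\nu(\mathcal E_T)\le e^{h/32}\,\mathbb P_0(\mathcal E_T)^{1/2}\to0.$$

Then (1) gives $CM(hn)\ge(1-o(1))\,h\,\mathbb E|S_n|/96$, so

$$\limsup_n\frac{\mathbb E|S_n|}{M(n)}\le96\,C\limsup_n\frac{M(hn)}{hM(n)}.$$

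The infimum of the right side over $h$ is zero by (A3). Hence $\epsilon$ satisfies (2). ∎

### 5.2 Proof of Theorem 2

We identify the minimax rate, analyze Algorithm 2, and then prove that (3) is necessary.

**Lemma 5.** *In any log-concave location model:*

1. *$r(t)$ is well defined and decreases to zero, and $tr(t)$ is nondecreasing.*
2. *$1-\rho(hr(t))\le h^2/t$ for every positive integer $h$.*
3. *$r(8t)\le r(t)/2$ for $t\ge1$. Hence $\sum_{i\ge0}r(2^it)\le6r(t)$.*
4. *The maximum likelihood estimator over $[0,1]$ has mean absolute error at most $2r(n)$.*

**Step 1: the minimax rate.** Apply Lemma 2 to the maximum likelihood estimator with $\bar e=2r$. Condition (4) follows from Assumption B for $n\le N$, and from monotonicity for $N\le n\le T$. Since $r(N)\le Kr(T)$, we obtain $\mathrm{Reg}^\star(T)\lesssim Tr(T)$.

For the reverse bound, let all means of $\nu_0$ equal $1/2$, and raise the arm of Lemma 1 by $\delta=r(16T)\ge r(T)/16$. The two reward tables have affinity $e^{-1/16}$. Their total variation distance is therefore at most $(1-e^{-1/8})^{1/2}<0.4$. By (1), $\mathrm{Reg}(T)\ge\delta T/40$.

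**Step 2: sufficiency.** Under (3) the support is bounded, so $w(t)\lesssim r(t)$ for all $t>1$. Let $U$ be the minimum of $n$ independent uniform variables on $[0,1]$. The quantile transform and Lemma 5(1) give

$$\mathbb EL_a(n)=\mathbb E\,w(1/U)\lesssim r(n)\,\mathbb E(1+nU)\le2r(n).\tag{5}$$

Algorithm 2 never removes an optimal arm. Fix one and call it $*$. If arm $a$ remains active after sweep $n\ge m$, then $\Delta_a\le L_a(n)+L_*(n)$. By (5) and Assumption B,

$$\Delta_a\,\mathbb En_{a,T}\le m+\sum_{n\le T}\mathbb E\big[L_a(n)+L_*(n)\big]\lesssim Tr(T).$$

Next fix an instance with $j$ optimal arms. We have $m\to\infty$ and $m=o(T)$. By (5), with probability tending to one, all suboptimal arms are removed after sweep $m$. Each then has exactly $m$ pulls, and each optimal arm has $(1+o(1))T/j$ pulls. Thus the algorithm is stable.

**Step 3: necessity.** Suppose an algorithm is stable at $\nu_0$ and has $\mathrm{Reg}(T)\le CTr(T)$ for an integer $C$. Put $\delta=8Cr(T)$, and take $a$ and $\mathcal E_T$ from Lemma 1. Let $\nu_+$ raise arm $a$ by $\delta$, and let $\nu_-$ lower all other arms by $\delta$. For large $T$ both are in the model, and

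$$\mathbb P_{\nu_\pm}(\mathcal E_T)\ge1/2,\qquad \mathbb P_0(\mathcal E_T)\to0.$$

We show that this separation must come from single observations with a large likelihood ratio. The truncation follows the contiguity criterion of Oosterhoff and van Zwet (1979).

The instance $\nu_+$ changes the law of $J=T$ table entries. Let $P$ and $Q$ have densities $f$ and $f(\cdot-\delta)$. Let $\ell(x)=f(x-\delta)/f(x)\in[0,\infty]$ on the union of their supports. By Lemma 5(2),

$$\mathbb E_P(\sqrt\ell-1)^2\le2(1-\rho(\delta))\le C'/J,\qquad C'=128KC^2.$$

Fix $\lambda>1$ with $(\sqrt\lambda-1)^2\ge8C'$. Markov's inequality gives

$$P(\ell>\lambda)\le\frac1{8J}.\tag{6}$$

Also, $(\ell\wedge\lambda-1)^2\le4\lambda(\sqrt\ell-1)^2$ and $\mathbb E_P(\ell\wedge\lambda)\le1$. Hence $\mathbb E_P(\ell\wedge\lambda)^2\le1+4\lambda C'/J$. Split $\mathcal E_T$ according to whether some changed entry has $\ell>\lambda$. A union bound and Cauchy–Schwarz yield

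$$\tfrac12\le J\,Q(\ell>\lambda)+e^{2\lambda C'}\,\mathbb P_0(\mathcal E_T)^{1/2}.$$

Therefore, for all large $T$,

$$Q(\ell>\lambda)\ge\frac1{4J}.\tag{7}$$

Log-concavity makes $\ell$ nondecreasing, so $\{\ell>\lambda\}$ is a half-line $(x,\infty)$ up to sets that are null for both laws. Equations (6) and (7) become $1-F(x)\le1/(8J)$ and $1-F(x-\delta)\ge1/(4J)$. Consequently,

$$F^{-1}\Big(1-\frac1{8J}\Big)-F^{-1}\Big(1-\frac1{4J}\Big)\le8Cr(T).$$

Apply this at the horizons $T,2T,4T,\dots$ and add. The left sides telescope, and Lemma 5(3) gives

$$x_+-F^{-1}\Big(1-\frac1{4T}\Big)\le48Cr(T).$$

The reflected argument for $\nu_-$, with $J=(K-1)T$, gives

$$F^{-1}\Big(\frac1{4(K-1)T}\Big)-x_-\le48Cr(T).$$

Thus the support is bounded and $w(4KT)\le96Cr(T)$. Since $w$ is nonincreasing and $tr(t)$ is nondecreasing, taking $T=\lfloor t/(4K)\rfloor$ proves (3). ∎

### 5.3 Proof of Theorem 3

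**Part (a).** Suppose an index rule is stable and $\mathrm{Reg}(T)=o(T)$. We show that $\mathrm{Reg}(T)/(Tr(T))\to\infty$. The proof chains a comparison forced by a three-way tie with one forced by a two-way tie.

*Step 1: running minima.* We use the running-minimum description of index rules (see Weber, 1992; Wang et al., 2026). Write $\omega=(X_1,\dots,X_T,\xi)$ for the data of one arm, and $\pi_\theta$ for its law when the mean is $\theta$. The *key* after $n$ pulls is $(u_T(X_1,\dots,X_n),-n,\xi)$. The rule pulls the arm with the lexicographically largest key, and keys of different arms are almost surely distinct.

Let $V_i(\omega)$ be the smallest key over $0\le n<i$. For distinct arms $a$ and $c$,

$$n_{a,T}\ge i\ \text{ and }\ n_{c,T}<i'\quad\Longrightarrow\quad V_i(\omega_a)>V_{i'}(\omega_c).\tag{8}$$

Indeed, each of the first $i$ keys of arm $a$ was preferred to one of the first $i'$ keys of arm $c$.

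*Step 2: two ties.* Fix $\theta\in[1/2,1]$ and $j\in\{2,3\}$. Give $j$ arms the mean $\theta$ and all remaining arms the mean zero. The latter receive $o(T)$ pulls in expectation. By symmetry, each tied arm has $\mathbb En_{a,T}/T\to1/j$. Stability and bounded convergence then give $n_{a,T}/T\to1/j$ in probability.

Let $i_1=\lceil0.3T\rceil$, $i_2=\lceil0.4T\rceil$ and $i_3=\lceil0.6T\rceil$. For independent $\omega,\tilde\omega\sim\pi_\theta$, define

$$\eta_T(\theta)=\mathbb P\big(V_{i_1}(\omega)\le V_{i_2}(\tilde\omega)\big)+\mathbb P\big(V_{i_2}(\omega)\le V_{i_3}(\tilde\omega)\big).$$

By (8), the case $j=3$ sends the first term to zero, and the case $j=2$ sends the second term to zero.

*Step 3: two nearby means.* Fix an integer $h$ and put $\delta=hr(T)$. We average over the parameter, as in Bahadur (1964). By dominated convergence,

$$\int_{1/2}^{3/4}\big[\eta_T(\theta)+\eta_T(\theta+\delta)\big]\,d\theta\le2\int_{1/2}^1\eta_T(\theta)\,d\theta\to0.$$

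We can therefore choose $\theta=\theta_T\in[1/2,3/4]$ so that $\eta_T(\theta)+\eta_T(\theta+\delta)\to0$.

The affinity between $\pi_\theta$ and $\pi_{\theta+\delta}$ is at least $(1-h^2/T)^T$. A maximal coupling agrees with probability at least half the squared affinity. So for large $T$ there is a coupling $\tilde\omega\sim\pi_\theta$, $\tilde\omega'\sim\pi_{\theta+\delta}$ with $\mathbb P(\tilde\omega=\tilde\omega')\ge c_h>0$.

Draw $\omega_1\sim\pi_\theta$ and $\omega_2\sim\pi_{\theta+\delta}$, independently of each other and of this pair. Let

$$G=\{V_{i_1}(\omega_1)<V_{i_3}(\omega_2)\}.$$

On $G\cap\{\tilde\omega=\tilde\omega'\}$, the inequalities $V_{i_1}(\omega_1)>V_{i_2}(\tilde\omega)$ and $V_{i_2}(\tilde\omega')>V_{i_3}(\omega_2)$ cannot both hold. By independence,

$$c_h\,\mathbb P(G)\le\eta_T(\theta)+\eta_T(\theta+\delta)\to0.$$

*Step 4: regret.* Give arm 2 the mean $\theta+\delta$ and all other arms the mean $\theta$. If $n_{2,T}>3T/4$, then $n_{2,T}\ge i_3$ and $n_{1,T}<i_1$, so $G$ occurs by (8). Hence the regret is at least $(1-o(1))\,hTr(T)/4$. Since $h$ is arbitrary, part (a) follows.

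**Part (b).** With $m=\lceil Tr(T)\rceil$ and $T$ large, use the index

$$u_T=\begin{cases}\infty,&n<m,\\ \max I_a(n),&m\le n<T/2,\\ \min I_a(n),&n\ge T/2.\end{cases}$$

At a tie, an arm with at least $T/2$ pulls has index below the common mean, and an arm with fewer pulls has index above it. Both final counts are therefore within one of $T/2$. At a fixed gap $\Delta>0$, with probability tending to one both intervals are shorter than $\Delta/2$ after $m$ pulls. The worse arm then has exactly $m$ pulls. Thus the rule is stable.

The index of the better arm $*$ is always at least $\mu_*-L_*(\lceil T/2\rceil)$. If the worse arm $a$ is pulled at count $n\ge m$, it follows that $\Delta_a\le L_a(n)+L_*(\lceil T/2\rceil)$. Summing over $n$ and using (5) and Assumption B gives regret $O(Tr(T))$. ∎

## 6 Discussion

Whether minimax optimality forces instability depends on the reward model. We found two ways in which a model can avoid the conflict. In a noise class, every fixed law may be asymptotically easier than the worst case. In a location model, small gaps may be detected through observations that are impossible at a tie. Index rules can always use the first mechanism, but they can use the second only with two arms.

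Our positive results use the horizon and concern fixed instances, as in Definition 1. They do not assert stability along sequences of instances whose gaps shrink with $T$. It remains open to classify location models without Assumption B or log-concavity, and to decide which rules that use the current round are subject to Theorem 3(a).

## References

- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* 25.
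- Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.
- Cowan, W. and Katehakis, M. N. (2015). Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865.
- Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Gore, A. and Kalyanakrishnan, S. (2026). Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.
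- Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv preprint.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv preprint.
- Klass, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. *Z. Wahrsch. Verw. Gebiete* 36.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Oosterhoff, J. and van Zwet, W. R. (1979). A note on contiguity and Hellinger distance. In *Contributions to Statistics*. Reidel.
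- Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Pyke, R. and Root, D. (1968). On convergence in $r$-mean of normalized partial sums. *Ann. Math. Statist.* 39.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Wang, K., Ye, Y. and Zhong, H. (2026). Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.
- Wei, L. and Srivastava, V. (2020). Minimax policy for heavy-tailed bandits. arXiv:2007.10493.

## Appendix A: Proofs of Important Lemmas

### Proof of Lemma 2

Constants in the first two parts depend only on $\gamma$ and $C_1$. Sums over $s$ run over $s\in\{1,2,4,\dots\}$ with $s\le T$.

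**Deviation bounds.** Put $v_s=\min(s/N,N/s)$. Geometric summation gives $\sum_sv_s\le4$ and $\sum_sB(s)v_s\lesssim\bar e(N)$. Condition (4) gives $\bar e(s)/B(s)\le C_1v_s^{\gamma/2}$.

For an arm with law $P$, let $Z_s$ be the absolute error of the median at block size $s$. If $Z_s>y$, at least $q$ of the $k$ independent block estimates have error greater than $y$. Thus $\mathbb P(Z_s>y)\le2^k(e_P(s)/y)^q$. Since $q\gamma/2>1$,

$$\mathbb P\big(Z_s>xB(s)\big)\lesssim x^{-q}\Big(\frac{e_P(s)}{\bar e(s)}\Big)^qv_s.\tag{9}$$

Define

$$W_a=\max_{k\le n\le T}\frac{|\tilde\mu_a(n)-\mu_a|}{B(n)},\qquad D_a=\max_{k\le n\le T}\big(|\tilde\mu_a(n)-\mu_a|-B(n)\big)_+.$$

Since $n<2ks(n)$, we have $B(n)\ge B(s(n))/(2k)$. A union bound in (9), and integration of (9) over $x\ge1/(2k)$, give

$$\mathbb P(W_a>x)\lesssim x^{-q}\sum_s\Big(\frac{e_P(s)}{\bar e(s)}\Big)^qv_s,\qquad \mathbb ED_a\lesssim\sum_sB(s)v_s\lesssim\bar e(N).\tag{10}$$

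In particular, $\mathbb E(1+W_a)^{2/\gamma}\lesssim1$.

**Regret.** An optimal arm $*$ always has index at least $\mu_*-D_*$. If arm $a$ is pulled at count $n\ge k$, then $\Delta_a\le(1+W_a)B(n)+D_*$. Moreover,

$$\sum_{n\le n_{a,T}}B(n)\lesssim N\bar e(N)\big[1+(n_{a,T}/N)^{1-\gamma/2}\big].$$

Young's inequality $xy^{1-\gamma/2}\le x^{2/\gamma}+y$ now gives

$$\sum_a\Delta_an_{a,T}\lesssim K+TD_*+N\bar e(N)\sum_a\Big[(1+W_a)^{2/\gamma}+\frac{n_{a,T}}N\Big].$$

Taking expectations and using $KN\le2T$ proves the regret bound.

**Stability.** Fix an instance. The sum in the first bound of (10) tends to zero, because $e_P(s)/\bar e(s)\to0$, the weights have bounded total, and each fixed $s$ has vanishing weight. So there is a deterministic $\eta=\eta_T\to0$ such that $\max_aW_a\le\eta$ with probability tending to one. We work on this event.

If $n_{a,T}>k$, comparing indices at the last pull of arm $a$ gives, for every other arm $c$,

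$$\mu_a+(1+\eta)B(n_{a,T}-1)\ge\mu_c+(1-\eta)B(n_{c,T}).\tag{11}$$

Extend $B$ to $(0,\infty)$ by its formula. Since $B(\lambda x)\le\lambda^{-\gamma/2}B(x)$ for $\lambda\ge1$,

$$B(x)\ge(1-o(1))B(y)\quad\Longrightarrow\quad x\le(1+o(1))y.\tag{12}$$

For a suboptimal arm $a$, define $n^\star_{a,T}$ by $B(n^\star_{a,T})=\Delta_a$. For large $T$,

$$n^\star_{a,T}=N\big(\bar e(N)/\Delta_a\big)^{1/(1-\gamma/2)}.$$

This is $o(T)$. It tends to infinity because (4) at $n=1$ gives $\bar e(N)\ge\bar e(1)N^{\gamma-1}/C_1$. Applying (11) and (12) with $c$ optimal gives $n_{a,T}\le(1+o(1))n^\star_{a,T}$. This also holds trivially when $n_{a,T}\le k$.

Now let $a$ be the most pulled of the $j$ optimal arms. Then $n_{a,T}\ge T/(2K)$ for large $T$, so $B(n_{a,T}-1)\to0$. For optimal $c$, equations (11) and (12) give $n_{c,T}\ge(1-o(1))n_{a,T}$. Hence every optimal count is $(1+o(1))T/j$. For suboptimal $c$, equation (11) gives $B(n_{c,T})\le\Delta_c+o(1)$, and (12) gives $n_{c,T}\ge(1-o(1))n^\star_{c,T}$. ∎

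### Proof of Lemma 3

The monotonicity statements hold because $S_n$ is a martingale and $S_n/n$ is a reverse martingale. Splitting $\epsilon$ at a level $y$ and centering both parts gives

$$\mathbb E|S_n|\le\big(n\,\mathbb E[\epsilon^2;|\epsilon|\le y]\big)^{1/2}+2n\,\mathbb E[|\epsilon|;|\epsilon|>y].\tag{13}$$

Uniform integrability therefore implies $M(n)=o(n)$.

Let $h=\lfloor n'/n\rfloor\ge n'/(2n)$. Let $Y_1,\dots,Y_h$ be independent copies of $S_n$, and let the $\sigma_i$ be independent random signs. We use symmetrization and Khintchine's inequality $\mathbb E|\sum\sigma_iy_i|\ge(\frac12\sum y_i^2)^{1/2}$ (Szarek, 1976) to get

$$\mathbb E|S_{n'}|\ge\frac12\mathbb E\Big|\sum_i\sigma_iY_i\Big|\ge\frac1{2\sqrt2}\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\ge\frac{\sqrt h}{2\sqrt2}\,\mathbb E|S_n|.$$

Taking suprema proves the last claim. ∎

### Proof of Lemma 4

The truncation level below is the $K$-function of Klass (1976). A similar clipped tilt is used for mean estimation by Dang et al. (2023).

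By continuity there is $\tau>0$ with

$$n\,\mathbb E\min(\epsilon^2/\tau^2,|\epsilon|/\tau)=1.\tag{14}$$

Equation (13) with $y=\tau$ gives $\mathbb E|S_n|\le3\tau$. Let $g_0(x)$ be $x/\tau$ clipped to $[-1,1]$, and set $g=(g_0-\mathbb Eg_0(\epsilon))/4$. Then $|g|\le1/2$, $\mathbb Eg(\epsilon)=0$ and $\mathbb Eg(\epsilon)^2\le1/(16n)$.

Let $Y$ have density $1+g$ with respect to the law of $\epsilon$. Writing $\epsilon_-$ for the negative part, the mean of $Y$ is

$$d=\tfrac14\mathbb E\min(\epsilon^2/\tau,|\epsilon|)=\frac{\tau}{4n},\qquad\text{and}\qquad d\le\tfrac14\mathbb E|\epsilon|=\tfrac12\mathbb E\epsilon_-.$$

Take $Q_n$ to be the law of $Y/2$. Its mean $d/2$ lies in $[\mathbb E|S_n|/(24n),1]$, and it satisfies the required second-moment bound.

It remains to check that the noises lie in $\mathcal N$. Let $\phi$ be convex. After subtracting a supporting line, we may assume $\phi\ge0=\phi(0)$. Then $\phi(\epsilon/2)\le\phi(\epsilon)$, so $\epsilon/2\in\mathcal N$. By convexity and Jensen's inequality,

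$$\phi(-d)\le\tfrac12\phi(-\mathbb E\epsilon_-)\le\tfrac12\mathbb E\phi(-\epsilon_-)\le\tfrac12\mathbb E\phi(\epsilon).$$

Since $1+g\le3/2$,

$$\mathbb E\phi\Big(\frac{Y-d}2\Big)\le\tfrac12\mathbb E\phi(Y)+\tfrac12\phi(-d)\le\big(\tfrac34+\tfrac14\big)\mathbb E\phi(\epsilon).$$

Thus $(Y-d)/2\in\mathcal N$ by (A2). ∎

### Proof of Lemma 5

The function $\rho$ is even and continuous, equals one only at zero, and vanishes at infinity. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $-\log\rho$ has a concave increasing inverse on $[0,\infty)$ that vanishes at zero. The rate $r(t)$ is this inverse evaluated at $1/t$, which proves part 1.

The function $\sqrt{1-\rho(\delta)}$ is a multiple of the $L^2$ distance between $\sqrt f$ and its translate, so it is subadditive. This gives part 2. For $t\ge1$ it also gives

$$1-\rho(r(t)/2)\ge\frac{1-e^{-1/t}}4\ge\frac1{8t},$$

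which implies part 3.

For part 4, let $\mathcal L$ be the likelihood and $\hat\theta_n$ its smallest maximizer on $[0,1]$. Since $\mathcal L$ is log-concave, $\hat\theta_n\ge\mu+\delta$ implies $\mathcal L(\mu+\delta)\ge\mathcal L(\mu)$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $\rho(\delta)^n$. The other direction is the same. Convexity of $-\log\rho$ then gives

$$\mathbb P\big(|\hat\theta_n-\mu|\ge xr(n)\big)\le2e^{-x}\qquad(x\ge1).$$

Integrating completes the proof. ∎

## Appendix B: Proofs of Auxiliary Results

### Proof of Corollary 1

The class satisfies (A1) by Jensen's inequality and superlinearity of $\psi$. It satisfies (A2) by convexity.

Suppose statement 4 fails. Then the variances in $\mathcal N$ are uniformly bounded, so statement 3 fails and $M(n)\lesssim\sqrt n$. A random sign belongs to $\mathcal N$ and has $\mathbb E|S_n|\asymp\sqrt n$. Thus (A3) holds and (2) fails. By Theorem 1(b), statements 1 and 2 fail.

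Suppose statement 4 holds. For $x\ge1$, the law with mass $1/(2\psi(x))$ at each of $\pm x$, and the rest at zero, belongs to $\mathcal N$. The variances $x^2/\psi(x)$ of these laws are unbounded. Mixing such laws of variance at least $4^i$ with weights $2^{-i}$, $i\ge1$, proves statement 3. Applying the central limit theorem to each of them also shows that $M(n)/\sqrt n\to\infty$.

We now verify (2). For power functions this follows from Pyke and Root (1968), and the following thinning argument covers every $\psi$. Fix $\epsilon\in\mathcal N$ and $\eta\in(0,1)$. Choose $y\ge1$ with $\mathbb E[\psi(\epsilon);|\epsilon|>y]\le\eta$, so that also $\mathbb P(|\epsilon|>y)\le\eta$.

Let $\sigma$ be an independent random sign. Restrict the law of $\sigma\epsilon$ to $\{|x|>y\}$, divide it by $\eta$, and put the remaining mass at zero. This defines a symmetric variable $Y$ with $\mathbb E\psi(Y)\le1$, so $Y\in\mathcal N$. Moreover, $\sigma\epsilon\mathbf 1\{|\epsilon|>y\}$ has the law of $\zeta Y$, where $\zeta$ is an independent Bernoulli$(\eta)$ variable. With $H\sim\mathrm{Bin}(n,\eta)$ and $M(0)=0$, symmetrization and Lemma 3 give

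$$\mathbb E|S_n|\le2y\sqrt n+2\,\mathbb EM(H)\le2y\sqrt n+8\sqrt\eta\,M(n).$$

Divide by $M(n)$, let $n\to\infty$, and then let $\eta\to0$. This proves (2), and Theorem 1(a) gives statements 1 and 2.

For $\psi(x)=|x|^p$, the inequality $\mathbb E|S_n|^p\le2n\,\mathbb E|\epsilon|^p$ of von Bahr and Esseen (1965) gives $M(n)\le2n^{1/p}$. Take $\bar e(n)=2n^{1/p-1}$ and $\gamma=1-1/p$. Then (4) holds with $C_1=1$, and Lemma 2 gives the final claim. ∎

### Proof of Corollary 2

Conditions (A1) and (A2) follow from the defining inequalities. For every $\tau>0$,

$$\mathbb E\min(\epsilon^2/\tau^2,|\epsilon|/\tau)\le\frac2{\tau^2}\int_0^\tau\mathbb E(|\epsilon|-x)_+\,dx\lesssim\tau^{-p}.$$

The solution of (14) is therefore $O(n^{1/p})$ uniformly over the class, and $M(n)\lesssim n^{1/p}$.

The symmetric law with $\mathbb P(|\epsilon|>x)=(p-1)(1+x)^{-p}$ for $x\ge0$ belongs to $\mathcal N$. For this law, $S_n/n^{1/p}$ converges to a nondegenerate $p$-stable distribution, so $\mathbb E|S_n|\gtrsim n^{1/p}$. Hence $M(n)\asymp n^{1/p}$, condition (A3) holds, and (2) fails. Theorem 1 completes the proof. ∎

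### Proof of Corollary 3

The density is log-concave. Its Hellinger rates are classical (Ibragimov and Has'minskii, 1981), and can be computed as follows.

Points within $2\delta$ of an endpoint contribute order $\delta^\alpha+\delta^\beta$ to $\int(\sqrt{f(x)}-\sqrt{f(x-\delta)})^2dx$. At small distance $x$ from the left endpoint, the squared derivative of $\sqrt f$ has order $x^{\alpha-3}$. Near the right endpoint it has order $x^{\beta-3}$, and elsewhere it is bounded. Hence, with $c=\min(\alpha,\beta)$,

$$1-\rho(\delta)\asymp\delta^c+\delta^2\int_\delta^1x^{c-3}\,dx\qquad(\delta\to0).$$

It follows that

$$r(t)\asymp\begin{cases}t^{-1/c},&1<c<2,\\ (t\log t)^{-1/2},&c=2,\\ t^{-1/2},&c>2.\end{cases}$$

Assumption B holds in each case. Since $w(t)\asymp t^{-1/\max(\alpha,\beta)}$, condition (3) holds exactly when $\alpha=\beta<2$. ∎
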